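# Tight Convergence Rates of Hybrid Split and Federated Learning under Arbitrary Learning Mode Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hybrid split and federated learning (HSFL), $S$ of $K$ devices train sequentially in split learning (SL) mode, the others train in parallel in federated learning (FL) mode, and a server averages all $K$ models. Guo et al. gave a one-round bound for this scheme and inferred that a larger $S$ reduces the number of rounds. This paper replaces that bound with convergence rates that are tight up to universal constants. The rates allow any rule for choosing the SL devices and the batch sizes. We first bound the gradient norm for non-convex losses at small learning rates. For convex losses, we then bound the loss of the global models at every learning rate up to $1/(2\ell)$, where $\ell$ is the smoothness constant. Matching lower bounds show that SL multiplies the effective learning rate by $1+S(S-1)/(2K)$, but also amplifies noise. At high accuracy, HSFL with $S\approx\sqrt K$ needs order $\sqrt K$ times as many rounds as FL in the worst case, even on identically distributed data and under any preset stable learning rate schedule.

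## I. Introduction

Much of the data used to train models is collected by mobile devices and cannot leave them. Federated learning (FL) [2] and split learning (SL) [3] are two ways to train under this constraint. FL devices update copies of the model at the same time. SL devices take turns, and each offloads part of its computation to a server. Hybrid split and federated learning (HSFL) [4] runs both modes in one round, so the server must decide which devices use which mode.

Guo et al. [1] base this decision on a convergence bound. For $K$ devices, of which $S$ use SL, their Theorem 1 states that

$$
\mathbb E|L(\omega_{t+1})-L(\omega^*)|^2\le\gamma_1\mathbb E\|\omega_t-\omega^*\|^2+\frac{\gamma_2}{K}\sum_{k=1}^K\frac1{\xi_{k,t}}+\gamma_3\Big(K-\frac{S(S-1)}{2K}\Big)+\gamma_4\Phi'. \tag{1}
$$

Here $L$ is the global loss, $\omega_t$ is the global model, $\xi_{k,t}$ are the batch sizes, $\Phi'$ measures heterogeneity, and the $\gamma_i$ are positive constants. The two sides use different error measures, so (1) cannot be iterated into a rate. Its residual is at least $\gamma_3(K+1)/2$ even with exact gradients and identical data. Three questions therefore remain:

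- **Q1:** How fast do the global models converge under a given mode selection rule?
- **Q2:** Which terms of the rate are unavoidable?
- **Q3:** Do more SL devices mean fewer rounds, and which devices need large batches?

Our answers are as follows.

- **A1:** We prove one-round inequalities that can be iterated. Theorem 1 needs no convexity. Theorem 2 treats convex losses with a learning rate limit independent of $S$ and $K$. Neither needs the Lipschitz-loss or bounded-gradient assumptions of [1].
- **A2:** After an explicit number of rounds, both rates are attained in the worst case up to universal constants (Theorem 3). In the convex case this holds for the average of the later global models. For the last global model, the bounds match within a logarithmic factor.
- **A3:** More SL devices can mean more rounds. At high accuracy the number of rounds peaks near $S=\sqrt K$. Moreover, the sampling variance of an SL device counts about $S^2$ times as much as that of an FL device, whereas (1) weights them equally.

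Section II reviews related works, and Section III describes the workflow. Section IV states the bounds, Section V derives their design consequences, and Section VI concludes. The proofs are in the appendices.

## II. Related Works

We first review convergence results for neighboring frameworks, and then the techniques that we borrow.

### A. Convergence of Split and Sequential Training

HSFL was introduced in [4], and (1) is the closest earlier result on the joint effect of learning mode and batch size. Other combinations of SL and FL are analyzed in [5], [6], but their updates differ from that of HSFL. We know of no earlier lower bound for HSFL.

Purely sequential training is better understood. Li and Lyu [7] give upper bounds for learning rates inversely proportional to the number of devices, with matching lower bounds in the convex cases. With one exact gradient step per device, sequential training is random reshuffling [8]. For smooth convex losses, Liu [9] proves the sharp rate $D^2/(\eta KT)+\eta\sigma_*^2\min\{1,\eta\ell K\}$. Here $\eta\le1/\ell$ is the learning rate, $T$ the number of passes, $D$ the initial distance, and $\sigma_*^2$ the heterogeneity at the optimum. Chen and Zhang [10] treat the last iterate up to logarithms.

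These methods visit every device and keep the last model. HSFL visits a selected subset and averages all intermediate models with the FL models. This produces a variance term, a selection bias and a lag of the global model, none of which appears in [7]–[10]. Even for $S=K$, the heterogeneity term of HSFL lacks the factor $\min\{1,\eta\ell K\}$. Our heterogeneity assumption is stronger than that of [9], but follows from the assumptions of [1].

### B. Analysis Techniques

We use the swap coupling of Nagaraj, Jain and Netrapalli [11], which was refined in [9]. Comparing with earlier iterates is the technique of Shamir and Zhang [12], and we apply it both within and across rounds. For small learning rates we use the perturbed convexity inequality of [13]. The bias caused by unequal device weights is known in FL as objective inconsistency [14]. Our lower bound for the drift uses an asymmetric piecewise quadratic, as in [9], [15]–[17].

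## III. Learning Workflow and Mode Selection Model

### A. Learning Workflow

Device $k\in\mathcal K=\{1,\dots,K\}$ has a finite dataset with average loss $L_k$. For a set $\mathcal P$ of devices, $L_{\mathcal P}$ denotes the average of their losses. The global loss $L=L_{\mathcal K}$ has a minimizer $\omega^*$, and $L^*=L(\omega^*)$. We take $2\le S\le K$, since $S\le1$ gives ordinary FL.

In round $t$, let $\pi_1,\dots,\pi_S$ be the SL devices in execution order, and let $\pi_{S+1},\dots,\pi_K$ be the FL devices. Device $k$ draws $\xi_{k,t}$ independent uniform samples from its dataset. Let $f_i$ be the batch loss of device $\pi_i$. The cut layers do not affect the updates.

*1) FL devices:* For $i>S$, device $\pi_i$ returns $\omega_t-\eta\nabla f_i(\omega_t)$.

*2) SL devices:* For $i\le S$, device $\pi_i$ returns

$$
z_i=z_{i-1}-\eta\nabla f_i(z_{i-1}),\qquad z_0=\omega_t. \tag{2}
$$

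*3) Aggregation:* The server averages the $K$ returned models. Put $q_i=z_{i-1}$ for $i\le S$ and $q_i=\omega_t$ for $i>S$. Then

$$
\omega_{t+1}=\omega_t-\eta\sum_{i=1}^Kw_i\nabla f_i(q_i),\qquad w_i=\begin{cases}(S-i+1)/K,&i\le S,\\1/K,&i>S.\end{cases} \tag{3}
$$

The weights sum to

$$
A=1+\alpha,\qquad\text{where }\alpha=\frac{S(S-1)}{2K}. \tag{4}
$$

### B. Mode Selection

At the start of round $t$, the server chooses a *pool* $\mathcal P_t$ of at least $S$ devices. It also fixes the batch size that each device would use in each mode. These choices may depend in any way on past rounds, channel states and fresh randomness. It then draws $\pi_1,\dots,\pi_S$ uniformly without replacement from the pool.

A pool of size $S$ gives the workflow of [1], in which an arbitrary SL set is run in random order. We call the choice $\mathcal P_t=\mathcal K$ *uniform selection*.

Let $\mathbb E_t$ denote expectation given everything before round $t$. We describe the rule by two numbers $\Psi$ and $\beta$ such that, for every $\omega$,

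$$
\|\nabla L_{\mathcal P_t}(\omega)-\nabla L(\omega)\|^2\le\Psi,\qquad\|\mathbb E_t\nabla L_{\mathcal P_t}(\omega)-\nabla L(\omega)\|\le\beta. \tag{5}
$$

Thus $\Psi$ measures how unrepresentative one pool can be, and $\beta$ measures the systematic bias. Uniform selection has $\Psi=\beta=0$.

## IV. Convergence Analysis

### A. Assumptions and Notation

**Assumption 1 (Smoothness).** Each $\nabla L_k$ is $\ell$-Lipschitz.

**Assumption 2 (Variance and heterogeneity).** For all $k$ and $\omega$, the gradient of one random sample of device $k$ has variance at most $M^2$, and $\|\nabla L_k(\omega)-\nabla L(\omega)\|^2\le\Phi$.

**Assumption 3 (Convexity).** Each sample loss is convex and has an $\ell$-Lipschitz gradient.

Assumption 1 is the usual two-sided form of the smoothness condition in [1]. Assumption 2 follows from the moment bounds in [1], with $\Phi=4G^2$ for their second-moment bound $G^2$. Under Assumption 2, every selection rule satisfies (5) with $\beta^2=\Psi=\Phi$, so (5) excludes no rule.

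Assumption 3 is not stated in [1], and Theorem 1 does not use it. A vanishing bound on $L-L^*$ needs some such condition, since HSFL could otherwise stay at a suboptimal local minimum.

The batch sizes enter through two numbers $\sigma_{\rm S}^2$ and $\sigma_{\rm F}^2$ satisfying

$$
\mathbb E_t\sum_{i\le S}\frac{M^2}{\xi_{\pi_i,t}}\le S\sigma_{\rm S}^2,\qquad\mathbb E_t\sum_{i>S}\frac{M^2}{\xi_{\pi_i,t}}\le(K-S)\sigma_{\rm F}^2. \tag{6}
$$

Define

$$
h=\eta\ell S,\qquad v=\sigma_{\rm S}^2+\Phi+S\Psi,\qquad N=\frac{(K-S)\sigma_{\rm F}^2}{K^2},\qquad V=N+\frac{\alpha Sv}{K}. \tag{7}
$$

Here $v$ is the noise per SL step, $N$ is the noise from the FL devices, and $V$ is the noise of the aggregated update. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

The one-round inequalities below allow all parameters to change with $t$. Statements about $T$ rounds keep $S$, the bounds (5)–(6) and, unless stated otherwise, $\eta$ fixed.

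### B. Upper Bounds

**Theorem 1.** *Under Assumptions 1 and 2, if $\eta\le1/(16\ell S)$, then*

$$
\mathbb E_tL(\omega_{t+1})\le L(\omega_t)-\frac{\eta A}2\|\nabla L(\omega_t)\|^2+15\eta AU,\qquad U=\frac{\eta\ell V}{A}+\frac{\alpha^2}{A^2}\big(\eta^2\ell^2Sv+\beta^2\big). \tag{8}
$$

*Hence, if $L(\omega_0)-L^*\le\Delta$,*

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla L(\omega_t)\|^2\le\frac{2\Delta}{\eta AT}+30U. \tag{9}
$$

*Proof.* See Appendix A. ∎

In this range the effective learning rate $\eta A$ is below $1/\ell$, which FL can already use. A speed-up from SL requires larger learning rates, and the next theorem covers them.

**Theorem 2.** *Let Assumptions 1–3 hold and $\eta\le1/(2\ell)$. Put*

$$
B=\frac{(S-1)(K-S)}{2K},\qquad W=V+hN+\alpha v\min\{1,h\}.
$$

*Let $u$ be any model determined before round $t$, and let $r=\max\{\|\omega_t-\omega^*\|,\|u-\omega^*\|\}$. Then, for a universal constant $C$,*

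$$
\begin{aligned}
&\mathbb E_t\|\omega_{t+1}-u\|^2+2\eta(A+B)\,\mathbb E_t[L(\omega_{t+1})-L(u)]\\
&\qquad\le\|\omega_t-u\|^2+2\eta B\,[L(\omega_t)-L(u)]+C(\eta^2W+\eta\alpha\beta r).
\end{aligned} \tag{10}
$$

*For $u=\omega^*$, the inequality also holds with both loss terms deleted.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *In the setting of Theorem 2, let $\|\omega_0-\omega^*\|\le D$ and $T\ge1+2(K/S)\ln S$. Let $\bar\omega_T$ be the average of the $\omega_t$ with $T/2<t\le T$, and put*

$$
\mathcal R=\frac{D^2}{\eta AT}+\frac{\eta W}{A}+\frac{\eta T\alpha^2\beta^2}{A}. \tag{11}
$$

*Then*

$$
\mathbb EL(\bar\omega_T)-L^*\lesssim\mathcal R,\qquad\mathbb EL(\omega_T)-L^*\lesssim\mathcal R\ln T. \tag{12}
$$

*Proof.* See Appendix C. ∎

**Remark 1.** If $L$ is $\kappa$-Lipschitz, as assumed in [1], the last sentence of Theorem 2 gives

$$
\mathbb E|L(\omega_{t+1})-L^*|^2\le\kappa^2\,\mathbb E\|\omega_t-\omega^*\|^2+C\kappa^2\big(\eta^2W+\eta\alpha\beta\,\mathbb E\|\omega_t-\omega^*\|\big).
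$$

This has the form of (1), but its residual vanishes with the noise and the heterogeneity. The quantity $S(S-1)/(2K)$, which is subtracted in (1), acts in (8) and (10) through the multiplier $A$ of the learning rate.

### C. Lower Bounds

Fix one batch size for each mode, so that $\sigma_{\rm S}^2=M^2/\xi^{\rm S}$ and $\sigma_{\rm F}^2=M^2/\xi^{\rm F}$. Let $\beta^2\le\Psi\le\Phi$, and suppose that $\Psi=0$ or $S\le K/2$. An *instance* consists of losses satisfying Assumptions 1–3, an initial model, and a selection rule satisfying (5). When $\Psi=0$, our instances use uniform selection.

**Theorem 3.** *In (a) and (b), let $T\ge\max\{2,(K/S)^2\}$.*

*(a) If $1/(\ell AT)\le\eta\le1/(16\ell S)$, then on some instance with $L(\omega_0)-L^*\le\Delta$, the left side of (9) is $\gtrsim\Delta/(\eta AT)+U$.*

*(b) Let $\sigma_{\rm F}^2\le Sv$, and let $\hat\omega$ be any fixed convex combination of the $\omega_t$ with $T/2\le t\le T$. If $1/(\ell AT)\le\eta\le1/(2\ell)$, then some instance with $\|\omega_0-\omega^*\|\le D$ has $\mathbb EL(\hat\omega)-L^*\gtrsim\mathcal R$. If $\eta<1/(\ell AT)$, the same holds with $\ell D^2$ in place of $\mathcal R$.*

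*(c) Let $T\ge S^2V/(A\ell D)^2$. There is an instance with $\|\omega_0-\omega^*\|\le D$ on which*

$$
\mathbb EL(\hat\omega)-L^*\gtrsim\frac{D\sqrt V}{A\sqrt T}
$$

*for every deterministic schedule $0\le\eta_t\le1/(2\ell)$ and every fixed convex combination $\hat\omega$ of $\omega_0,\dots,\omega_T$.*

*Proof.* See Appendix D. ∎

The condition $\sigma_{\rm F}^2\le Sv$ holds whenever $\xi^{\rm S}\le S\xi^{\rm F}$. The instances are one-dimensional and can be taken to have bounded gradients, so they also satisfy the assumptions of [1].

## V. Learning Mode and Batch Size Design

Assume the conditions of Corollary 1 and Theorem 3(b). Then $hN\le4\alpha v\eta\ell\lesssim\alpha v\min\{1,h\}$, so $hN$ can be dropped from $W$. Minimizing (11) over $\eta\le1/(2\ell)$ gives

$$
\mathcal R^*\asymp\frac1A\left[\frac{\ell D^2}{T}+\frac{D\sqrt V}{\sqrt T}+\min\left\{\frac{D\sqrt{\alpha v}}{\sqrt T},\frac{(\alpha S\ell vD^4)^{1/3}}{T^{2/3}}\right\}+\alpha\beta D\right]. \tag{13}
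$$

Whenever $\mathcal R^*\le\ell D^2$, this is the order of the worst-case error of $\bar\omega_T$ under the best constant learning rate. For comparison, FL with batch size $\xi^{\rm F}$ is mini-batch stochastic gradient descent, with rate $\ell D^2/T+D\sigma_{\rm F}/\sqrt{KT}$ [18].

### A. Number of SL Devices

Take uniform selection and $\sigma_{\rm S}=\sigma_{\rm F}=\sigma>0$. For a small enough target error $\epsilon$, the second term of (13) dominates. The required number of rounds then has order

$$
\frac{D^2V}{A^2\epsilon^2}\asymp\frac{D^2}{\epsilon^2}\cdot\frac{K\sigma^2+S^3(\sigma^2+\Phi)}{(K+S^2)^2}. \tag{14}
$$

By Theorem 3(c), no preset schedule with $\eta_t\le1/(2\ell)$ improves this. For $\Phi=0$, the table gives the order of the number of rounds relative to FL.

| Range of $S$ | Exact gradients | Noisy gradients, small $\epsilon$ |
|---|---|---|
| $S\le K^{1/3}$ | $1$ | $1$ |
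| $K^{1/3}\le S\le K^{1/2}$ | $1$ | $S^3/K$ |
| $K^{1/2}\le S\le K$ | $K/S^2$ | $K/S$ |

The inference in [1] that more SL devices reduce the number of rounds is thus correct for exact gradients and identical data. With noise it can fail by a factor of order $\sqrt K$.

### B. Batch Sizes and Selection Rule

**Remark 2.** The tight rate gives three further guidelines.

- *SL batches matter more.* By (3), the variance $M^2/\xi_{k,t}$ has coefficient $1/K^2$ for an FL device. For an SL device, its coefficient averaged over the order is $(S+1)(2S+1)/(6K^2)$. A design objective that charges all devices the same multiple of $1/\xi_{k,t}$ misses this ratio.
- *The SL set should be randomized.* A biased rule leaves the error floor $\alpha\beta D/A$ in (13). A fixed SL set with $\sqrt K\le S\le K/2$ can have a floor of order $\min\{\ell D^2,\sqrt\Phi D\}$. Unbiased but unrepresentative pools remove the floor, but add $S\Psi$ to $v$.
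- *In worst-case rounds, one of the two pure schemes is always as good.* Let $\beta=0$. If $S\le\sqrt K$, then $A\le3/2$ and $V\ge\sigma_{\rm F}^2/(2K)$, so $\mathcal R^*$ is at least of the order of the FL rate. If $S\ge\sqrt K$, then $A\le5\alpha$, so $\mathcal R^*\gtrsim\ell D^2/(ST)+D\sqrt{v/(ST)}$. The latter rate is attained by switching off the FL devices, setting $\omega_{t+1}=z_S$, and outputting the average of all SL models. To see this, sum (23) below with $u=\omega^*$ and tune $\eta$. A similar dichotomy is known for intermittent communication [19].

The last comparison concerns rounds only. HSFL may still shorten each round by relieving slow devices.

## VI. Conclusions

We have determined the worst-case convergence rate of HSFL in terms of the number of SL devices, the batch sizes and the selection rule. Sequential training increases the effective learning rate, but uniform model averaging gives the gradients unequal weights. As a result, an intermediate number of SL devices can be much slower than either extreme.

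Several questions remain open. We have not settled the logarithm for the last global model, the sharp rate for horizons below our thresholds, or non-convex losses at large learning rates. Our lower bounds are also worst-case over rules with given $(\Psi,\beta)$, so a particular rule such as round-robin selection may do better.

## Appendix A: Proof of Theorem 1

In Appendices A and B we fix a round and write $\mathbb E=\mathbb E_t$, $\mathcal P=\mathcal P_t$, $x=\omega_t$, $x^+=\omega_{t+1}$ and $g=\nabla L(x)$. Since $2\le S\le K$,

$$
\sum_{i=2}^Sw_i=\alpha,\qquad\sum_{i=1}^Sw_i\le3\alpha,\qquad\frac SK\le2\alpha,\qquad\frac{S^2}{4K}\le\alpha\le\frac{S^2}{2K}\le A\le A+B=\frac{S+1}2. \tag{15}
$$

Let $b_k=\nabla L_k(x)-g$ and $\varepsilon_i=\nabla f_i(q_i)-\nabla L_{\pi_i}(q_i)$. Put $n_i=b_{\pi_i}+\varepsilon_i$ and $n=\sum_{i=1}^Kw_in_i$.

**Lemma 1.** *We have $\|\mathbb En\|\le\alpha\beta$, $\mathbb E\|n\|^2\le3V$, and $\mathbb E\|\sum_{j\le i}n_j\|^2\le Sv$ for $i\le S$.*

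*Proof.* Given the pool, the batch sizes and $\pi$, the $\varepsilon_i$ are martingale differences. They are therefore orthogonal to each other and to all $b_{\pi_j}$. The SL positions are exchangeable, so (6) gives $\mathbb E\|\varepsilon_i\|^2\le\sigma_{\rm S}^2$ for $i\le S$.

Given the pool, $b_{\pi_1},\dots,b_{\pi_S}$ are draws without replacement. Their common mean has squared norm at most $\Psi$, their variances are at most $\Phi$, and their covariances are nonpositive. Hence, for $a_i\ge0$,

$$
\mathbb E\Big\|\sum_{i\le S}a_ib_{\pi_i}\Big\|^2\le\Phi\sum_ia_i^2+\Psi\Big(\sum_ia_i\Big)^2. \tag{16}
$$

Coefficients in $\{0,1\}$ give the last claim.

Since $\sum_kb_k=0$, we have $\sum_{i\le K}w_ib_{\pi_i}=\sum_{i\le S}a_ib_{\pi_i}$ with $a_i=(S-i)/K$. These coefficients sum to $\alpha$, which gives the first claim. By (15) and (16),

$$
\mathbb E\|n\|^2\le\frac{\alpha S}K\Phi+\alpha^2\Psi+\frac{3\alpha S}{K}\sigma_{\rm S}^2+N\le3V.\qquad∎
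$$

**Lemma 2.** *Let $h\le1/16$ and $Z=\alpha^2\eta^2\ell^2Sv$. Then*

$$
\max_{i\le S}\mathbb E\|z_i-x\|^2\le3\eta^2(S^2\|g\|^2+Sv), \tag{17}
$$

$$
\mathbb E\|x^+-x\|^2\le\eta^2\big(\tfrac{11}8A^2\|g\|^2+30V+30Z\big), \tag{18}
$$

$$
\mathbb EL(x^+)-L(x)\le-\tfrac34\eta A\|g\|^2+\eta\alpha\beta\|g\|+15\ell\eta^2V+13\eta Z/A. \tag{19}
$$

*Proof.* Let $d_i=\nabla L_{\pi_i}(q_i)-\nabla L_{\pi_i}(x)$, so that $\nabla f_i(q_i)=g+n_i+d_i$. Let $\varrho^2$ be the left side of (17). Minkowski's inequality and Lemma 1 give $\varrho\le\eta S\|g\|+\eta\sqrt{Sv}+h\varrho$, which implies (17).

Put $d=\sum_iw_id_i$, so that $x^+-x=-\eta(Ag+n+d)$. Only positions $2,\dots,S$ contribute to $d$. Thus

$$
\mathbb E\|d\|^2\le\alpha^2\ell^2\varrho^2\le\tfrac3{256}A^2\|g\|^2+3Z.
$$

Now (18) follows from $\|Ag+n+d\|^2\le\frac54A^2\|g\|^2+10\|n\|^2+10\|d\|^2$.

By smoothness,

$$
\mathbb EL(x^+)-L(x)\le-\eta A\|g\|^2+\eta\alpha\beta\|g\|+\eta\|g\|\,\mathbb E\|d\|+\tfrac\ell2\mathbb E\|x^+-x\|^2.
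$$

We have $\|g\|\,\mathbb E\|d\|\le\frac18A\|g\|^2+\|g\|\sqrt{3Z}\le\frac3{16}A\|g\|^2+12Z/A$. Since $\eta\ell A\le1/16$, the last term is at most $\frac1{16}\eta A\|g\|^2+15\ell\eta^2V+\eta Z/A$. This proves (19). ∎

Substituting $\alpha\beta\|g\|\le\frac14A\|g\|^2+\alpha^2\beta^2/A$ into (19) gives (8). Summing over rounds gives (9). ∎

## Appendix B: Proof of Theorem 2

Define the function $\phi=\mathbb E[L_{\mathcal P}]-L$. It is $\beta$-Lipschitz by (5). As functions, $\mathbb EL_{\pi_i}=L+\phi$ for $i\le S$, and $\mathbb E\sum_iw_iL_{\pi_i}=AL+\alpha\phi$.

### A. The Case $h\le1/48$

Convexity and smoothness give

$$
\langle\nabla L_k(q),x-u\rangle\ge L_k(x)-L_k(u)-\tfrac\ell2\|q-x\|^2.
$$

Expand $\|x^+-u\|^2$ using (3), and apply this inequality, (17) and (18). Since $3h\le\frac1{16}$ and $\frac{11}8A\le\frac{11}{16}(S+1)$,

$$
\begin{aligned}
&\mathbb E\|x^+-u\|^2-\|x-u\|^2+2\eta A[L(x)-L(u)]\\
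&\quad\le4\eta\alpha\beta r+\eta\ell\alpha\max_{i\le S}\mathbb E\|z_i-x\|^2+\mathbb E\|x^+-x\|^2\\
&\quad\le4\eta\alpha\beta r+\tfrac34\eta^2A(S+1)\|g\|^2+\eta^2(30V+30Z+3\alpha hv).
\end{aligned} \tag{20}
$$

Add $\eta(S+1)=2\eta(A+B)$ times (19). The terms in $\|g\|^2$ cancel. The remaining terms are $\lesssim\eta^2W+\eta\alpha\beta r$, because $\|g\|\le\ell r$, $\eta\ell(S+1)\le1$ and $Z\le(S+1)Z/A\le2\alpha h^2v$. This is (10).

For the last claim of the theorem, take $u=\omega^*$ in (20). Since $\|g\|^2\le2\ell[L(x)-L^*]$, the loss term on the left absorbs the gradient term on the right.

### B. The Case $h>1/48$

The estimates in this subsection hold for all $\eta\le1/(2\ell)$. We use $h>1/48$ only at the end. We need two standard facts about a convex function with an $\ell$-Lipschitz gradient: its gradient is $1/\ell$-cocoercive, and its gradient step is nonexpansive.

Let $y_0=x$ and $y_i=y_{i-1}-\eta\nabla L(y_{i-1})$. These points are deterministic, and $\|y_i-\omega^*\|\le r$.

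**Lemma 3.** *For $0\le j<i\le S$, we have $|\mathbb E(f_i-L)(z_j)-\phi(y_j)|\le6\eta v$.*

*Proof.* Let $\varphi_1,\dots,\varphi_K$ be deterministic $\sqrt\Phi$-Lipschitz functions, with pool average $\varphi_{\mathcal P}$. We first show that

$$
|\mathbb E\varphi_{\pi_i}(z_j)-\mathbb E\varphi_{\mathcal P}(z_j)|\le2\eta v. \tag{21}
$$

Given the pool and the first $j$ steps, $\pi_i$ is uniform on the unused pool members. Hence

$$
\mathbb E\varphi_{\mathcal P}(z_j)-\mathbb E\varphi_{\pi_i}(z_j)=\sum_{m=1}^j\mathbb E\,\frac{\varphi_{\pi_m}(z_j)-\varphi_{\pi_i}(z_j)}{|\mathcal P|}.
$$

Fix $m\le j$ and swap the device–batch pairs at positions $m$ and $i$. Let $z_j'$ be the resulting model after $j$ steps. The swap preserves the pool and the joint law, so $\varphi_{\pi_m}(z_j)$ can be replaced by $\varphi_{\pi_i}(z_j')$ in the expectation. Nonexpansiveness gives

$$
\|z_j'-z_j\|\le\eta\|\nabla f_m(z_{m-1})-\nabla f_i(z_{m-1})\|.
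$$

Neither batch was used to compute $z_{m-1}$, so each gradient has mean squared distance at most $\sigma_{\rm S}^2+\Phi\le v$ from $\nabla L(z_{m-1})$. Thus $\mathbb E\|z_j'-z_j\|\le2\eta\sqrt v$. Since $|\mathcal P|\ge S$, (21) follows.

Next we bound $\varrho^2=\max_{i\le S}\mathbb E\|z_i-y_i\|^2$. Write $z_i-y_i=\zeta-\eta d'-\eta n'$, where

$$
\zeta=z_{i-1}-y_{i-1},\qquad d'=\nabla f_i(z_{i-1})-\nabla f_i(y_{i-1}),\qquad n'=\nabla(f_i-L)(y_{i-1}).
$$

Cocoercivity gives $\langle d',\zeta\rangle\ge\eta\|d'\|^2$, so

$$
\|z_i-y_i\|^2\le\|\zeta\|^2+2\eta^2\|n'\|^2-2\eta\langle n',\zeta\rangle.
$$

Apply (21) to $\varphi_k(z)=\langle\nabla(L_k-L)(y_{i-1}),z-y_{i-1}\rangle$. This gives $|\mathbb E\langle n',\zeta\rangle|\le2\eta v+\sqrt\Psi\varrho$. Summing over the steps yields $\varrho^2\le6\eta^2Sv+2\eta S\sqrt\Psi\varrho$. Therefore

$$
\varrho^2\le12\eta^2Sv+4\eta^2S^2\Psi\le16\eta^2Sv,\qquad\sqrt\Psi\varrho\le4\eta v.
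$$

Finally, apply (21) to $\varphi_k=L_k-L$. Here $\mathbb E\varphi_{\pi_i}(z_j)=\mathbb E(f_i-L)(z_j)$ and $\mathbb E\varphi_{\mathcal P}(y_j)=\phi(y_j)$. Since $\varphi_{\mathcal P}$ is $\sqrt\Psi$-Lipschitz, the total error is at most $2\eta v+\sqrt\Psi\varrho\le6\eta v$. ∎

*1) One step.* Let $f$ be convex and $z'=z-\eta\nabla f(z)$. Smoothness of $L$, the bound $\eta\ell\le1/2$ and Young's inequality give

$$
L(z')\le L(z)-\tfrac\eta2\|\nabla f(z)\|^2+\eta\|\nabla(f-L)(z)\|^2.
$$

Convexity gives $\|z'-u\|^2\le\|z-u\|^2-2\eta[f(z)-f(u)]+\eta^2\|\nabla f(z)\|^2$. Combining them, for every point $u$,

$$
\begin{aligned}
\|z'-u\|^2\le{}&\|z-u\|^2-2\eta[L(z')-L(u)]\\
&-2\eta[(f-L)(z)-(f-L)(u)]+2\eta^2\|\nabla(f-L)(z)\|^2.
\end{aligned} \tag{22}
$$

*2) SL devices.* Put $J_i=\mathbb EL(z_i)-L(u)$ and $\chi=13\eta v+2\beta r$. Any two of the points $u,y_0,\dots,y_S$ are within distance $2r$. Thus (22) and Lemma 3 give

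$$
\mathbb E\|z_i-u\|^2\le\mathbb E\|z_{i-1}-u\|^2-2\eta(J_i-\chi). \tag{23}
$$

For $j<i$, use (22) with $z_j$ in place of $u$ and apply Lemma 3 twice:

$$
\mathbb E\|z_i-z_j\|^2\le\mathbb E\|z_{i-1}-z_j\|^2-2\eta(J_i-J_j-\chi).
$$

Summing over $i$ gives $\sum_{i=j+1}^S(J_i-J_j)\le(S-j)\chi$. Summing this over $1\le j\le S$ gives $\sum_{i\le S}(2i-1-S)J_i\le K\alpha\chi$. Since $2Kw_i=(S+1)-(2i-1-S)$, we obtain

$$
\frac{S+1}{2K}\sum_{i\le S}J_i\le\sum_{i\le S}w_iJ_i+\frac{\alpha\chi}2. \tag{24}
$$

*3) FL devices.* Put $\theta=(K-S)/K$. If $S=K$, omit this step and all terms containing $\theta$. Let $\mathcal F$ and $\mathcal S$ be the FL and SL sets, and define $z_{\rm F}=x-\eta\nabla L_{\mathcal F}(x)$ and $J_{\rm F}=\mathbb EL(z_{\rm F})-L(u)$.

We have $\theta(L_{\mathcal F}-L)=-\frac SK(L_{\mathcal S}-L)$. This function has mean $-\frac SK\phi$, and the identity also gives $\theta\|\nabla(L_{\mathcal F}-L)(x)\|^2\le\frac SK\Phi$. Applying (22) to $L_{\mathcal F}$ with the comparison points $u$ and $x$ yields

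$$
\begin{aligned}
\theta\,\mathbb E\|z_{\rm F}-u\|^2&\le\theta\|x-u\|^2-2\eta\theta J_{\rm F}+2\eta\tfrac SK\chi,\\
\theta J_{\rm F}&\le\theta[L(x)-L(u)]+\tfrac SK\chi.
\end{aligned} \tag{25}
$$

*4) Aggregation.* The model $x^+$ equals the convex combination $\theta z_{\rm F}+\frac1K\sum_{i\le S}z_i$ plus the noise $-\frac\eta K\sum_{i>S}\varepsilon_i$. This noise has mean zero given $\pi$ and the SL batches, and its second moment is at most $\eta^2N$.

Put $J=\theta J_{\rm F}+\sum_{i\le S}w_iJ_i$. Jensen's inequality, (23), (25) and (15) give

$$
\mathbb E\|x^+-u\|^2\le\|x-u\|^2-2\eta J+\eta^2N+10\eta\alpha\chi. \tag{26}
$$

Convexity and smoothness give $\mathbb EL(x^+)-L(u)\le\theta J_{\rm F}+\frac1K\sum_{i\le S}J_i+\frac12\ell\eta^2N$. Multiply by $(S+1)/2=A+B$. Apply (24) to the sum, and apply (25) to the part $\frac{S-1}2\theta J_{\rm F}$ of the first term. This gives

$$
(A+B)[\mathbb EL(x^+)-L(u)]\le J+B[L(x)-L(u)]+\tfrac32\alpha\chi+\tfrac12\eta hN. \tag{27}
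$$

Adding $2\eta$ times (27) to (26) cancels $J$ and leaves the error $\eta^2(1+h)N+13\eta\alpha\chi$. Since $h>1/48$, we have $\alpha v\le48W$, and (10) follows. For $u=\omega^*$ we have $J\ge0$, so (26) gives the last claim. ∎

## Appendix C: Proof of Corollary 1

Let $\Lambda=\eta AT\mathcal R=D^2+\eta^2TW+(\eta T\alpha\beta)^2$ and $R^2=\max_{t\le T}\mathbb E\|\omega_t-\omega^*\|^2$. The last claim of Theorem 2 gives $R^2\le D^2+C\eta^2TW+C\eta T\alpha\beta R$, so $R^2\lesssim\Lambda$.

If $u=\omega^*$, or $u=\omega_s$ with $s\le t$, then $\mathbb Er\le2R$. The expected error term in (10) is therefore $\lesssim\Lambda/T=\eta A\mathcal R$.

Put $\delta_t=\mathbb EL(\omega_t)-L^*$, $\tau=B/A$ and $Y_s=\sum_{t=s+1}^T\delta_t+\tau\delta_T$. Sum (10) over $t=s,\dots,T-1$ and divide by $2\eta A$. The choices $u=\omega^*$ and $u=\omega_s$ give, for a universal constant $C'$,

$$
Y_s\le\tau\delta_s+C'T\mathcal R,\qquad Y_s\le(T-s+\tau)(\delta_s+C'\mathcal R). \tag{28}
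$$

Since $\delta_s=Y_{s-1}-Y_s$ for $s\ge1$, the first inequality gives $Y_s-C'T\mathcal R\le\frac\tau{1+\tau}(Y_{s-1}-C'T\mathcal R)$. Hence

$$
Y_s\le C'T\mathcal R+\Big(\frac\tau{1+\tau}\Big)^s\tau\delta_0.
$$

Here $\tau/(1+\tau)\le1-S/K$ and $\tau\delta_0\le S\ell D^2/(4A)\le ST\mathcal R$. At $s_0=\lfloor T/2\rfloor\ge(K/S)\ln S$ we obtain $Y_{s_0}\lesssim T\mathcal R$. Jensen's inequality gives the first bound in (12).

Now put $m_s=Y_s/(T-s+\tau)$. The second inequality in (28) says that $\delta_s\ge m_s-C'\mathcal R$. Since $Y_{s-1}=Y_s+\delta_s$,

$$
m_s\le m_{s-1}+\frac{C'\mathcal R}{T-s+1+\tau}.
$$

Summing gives $\delta_T=m_{T-1}\le m_{s_0}+C'\mathcal R\ln T\lesssim\mathcal R\ln T$. ∎

## Appendix D: Proof of Theorem 3

All sample losses have the form $\psi(z)+ez$ on $\mathbb R$, where $\psi$ is convex and has minimum $\psi(0)=0$. On device $k$ the coefficient $e$ has mean $b_k$, with $\sum_kb_k=0$. Thus $L=\psi$ and $\omega^*=0$. Write $f_i(z)=\psi(z)+e_iz$. We use two constructions.

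*Unbiased construction.* Device $k$ has two samples, with coefficients $b_k\pm M$. If $\Psi=0$, the only pool is $\mathcal K$. Otherwise there are two disjoint pools of size $\lfloor K/2\rfloor$, labeled $+$ and $-$, and a fair coin picks one in each round. A device in neither pool has $b_k=0$.

Within each pool choose $\varsigma_k\in\{-1,0,1\}$ with sum zero and at most one zero entry. Set $b_k=\frac12(\pm\sqrt\Psi+\varsigma_k\sqrt\Phi)$, where the sign is the label of the pool. Assumption 2 and (5) hold. The pool sign, the sequence $(\varsigma_{\pi_i})_{i\le S}$ and the sampling signs are independent and centered.

*Biased construction* (needed only if $\beta>0$). The pool is a fixed set of $S$ devices, and there is no sampling noise. Set $b_k=\beta$ in the pool and $b_k=-S\beta/(K-S)$ elsewhere. Assumption 2 and (5) hold because $S\le K/2$ and $\beta^2\le\Psi\le\Phi$.

In all instances below the gradient steps are increasing maps. They therefore preserve the interval on which $|\psi'|\le\max\{|\psi'(\omega_0)|,M+\sqrt\Phi\}$, and so does averaging. Continuing $\psi$ linearly outside this interval makes the gradients bounded and changes no iterate.

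### A. Quadratic Losses

Let $\psi(z)=\mu z^2/2$ with $\mu\le\ell$ and $\eta\mu S\le1/2$. Put $c_i=\frac1K\sum_{j=0}^{S-i}(1-\eta\mu)^j$ for $i\le S$, and $c_i=1/K$ for $i>S$. With $\Gamma=\sum_ic_i$, unrolling (2) gives

$$
\omega_{t+1}=(1-\eta\mu\Gamma)\omega_t-\eta X_t,\qquad X_t=\sum_ic_ie_i. \tag{29}
$$

The $X_t$ are independent across rounds. Since $(1-\eta\mu)^S\ge1/2$, we have $c_i\ge w_i/2$ and $1+\alpha/2\le\Gamma\le A$. Also $c_i-c_j\ge(j-i)/(2K)$ for $i<j\le S$.

In the biased construction, $X_t=\beta(\Gamma-1)\ge\alpha\beta/2$.

In the unbiased construction, $\sum_ic_ib_{\pi_i}=\sum_{i\le S}(c_i-1/K)b_{\pi_i}$. So $X_t$ is a sum of three independent centered parts:

- The sampling part has variance at least $N+\frac14\sigma_{\rm S}^2\sum_{i\le S}w_i^2\gtrsim N+\sigma_{\rm S}^2S^3/K^2$.
- The pool sign contributes $\Psi(\Gamma-1)^2/4\ge\alpha^2\Psi/16$.
- The $\varsigma_k$ have mean square at least $2/3$ in the pool. By the variance formula for sampling without replacement, they contribute at least $\frac{\Phi}{6S}\sum_{i<j\le S}(c_i-c_j)^2\gtrsim\Phi S^3/K^2$.

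Together with (15), these give

$$
\mathbb EX_t=0,\qquad\operatorname{Var}X_t\gtrsim V. \tag{30}
$$

*1) Small curvature.* Take $\mu=\frac14\min\{\ell,1/(\eta AT)\}$. This is admissible, because $T\ge(K/S)^2$ implies $AT\ge K/2$. We have $(1-\eta\mu\Gamma)^T\ge3/4$. In the model $\hat\omega$ of part (b), the coefficient of $\omega_0$ is therefore at least $3/4$. The coefficient of each $X_s$ with $s<T/2$ is at most $-3\eta/4$.

The unbiased construction thus gives $\mathbb E\hat\omega^2\gtrsim\omega_0^2+\eta^2TV$. The biased construction with $\omega_0=0$ gives $\hat\omega^2\gtrsim(\eta T\alpha\beta)^2$.

For (b), take $\omega_0=D$ in the unbiased construction and multiply these bounds by $\mu/2$. If $\eta\ell AT<1$, the error is $\gtrsim\ell D^2$. Otherwise we obtain the terms $D^2/(\eta AT)$, $\eta V/A$ and $\eta T\alpha^2\beta^2/A$.

For (a), at least a third of the indices $0\le t<T$ satisfy $t\ge T/2$. It suffices to bound $\mathbb E\psi'(\omega_t)^2=\mu^2\mathbb E\omega_t^2$ for these indices. Taking $\omega_0^2=2\Delta/\mu$ in the unbiased construction gives the term $\Delta/(\eta AT)$. The biased construction gives $\alpha^2\beta^2/A^2$.

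*2) Large curvature.* For (a), also take $\mu=\ell$ and $\omega_0=0$ in the unbiased construction. For $t\ge T/2\ge1/(2\eta\ell A)$,

$$
\ell^2\mathbb E\omega_t^2\gtrsim\ell^2\eta^2V\sum_{j=0}^{t-1}(1-\eta\ell A)^{2j}\gtrsim\frac{\eta\ell V}A.
$$

*3) Schedules.* For (c), we may assume $V>0$. Use the unbiased construction with $\omega_0=D$ and $\mu=\sqrt V/(AD\sqrt T)\le\ell/S$. Then $\eta_t\mu S\le1/2$, so (29) and (30) hold in each round with some $\Gamma_t\le A$.

Write $\hat\omega=\gamma\omega_0-\sum_{t<T}\kappa_tX_t$, where $\gamma$ and $\kappa_t\ge0$ are deterministic. Substituting $\omega_0=1$ and $X_t=-\mu\Gamma_t$ in (29) keeps every model equal to $1$. Hence $\gamma+\mu\sum_t\kappa_t\Gamma_t=1$.

It follows that $\gamma\ge1/2$ or $\sum_t\kappa_t\ge1/(2\mu A)$. In the first case, $\mathbb E\hat\omega\ge D/2$. In the second,

$$
\operatorname{Var}\hat\omega\gtrsim V\sum_t\kappa_t^2\ge\frac V{4T\mu^2A^2}=\frac{D^2}4.
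$$

In both cases $\mathbb E\psi(\hat\omega)\gtrsim\mu D^2$, which proves (c).

### B. The Drift Terms

It remains to obtain the term $(\alpha/A)^2\eta^2\ell^2Sv$ in (a) and the term $(\alpha/A)\eta v\min\{1,h\}$ in (b). If $\min\{1,h\}<S/K$, these are at most $\eta\ell V/A$ and $\eta V/A$, which we already have. So assume $\min\{1,h\}\ge S/K$.

Use the unbiased construction with $\omega_0=0$ and

$$
\psi(z)=\frac\mu2z^2+\frac\lambda2z_+^2,\qquad\lambda=\frac{\min\{1,h\}}{2\eta S},\qquad\mu=\frac{\alpha\lambda}A,
$$

where $z_+=\max\{z,0\}$. Then $\mu\le\lambda\le\ell/2$ and $\eta\lambda S\le1/2$. Put $H_i=-\eta\sum_{j\le i}e_j$, and define $a\ge0$ by

$$
\sum_{i=1}^{S-1}w_{i+1}\mathbb E(H_i)_+=9\alpha a.
$$

*1) Size of $a$.* Let $S/4\le i\le S/2$. The sum $\sum_{j\le i}e_j$ has three independent centered parts, and its mean absolute value is at least that of each part. The pool part has absolute value $i\sqrt\Psi/2$. For the other two we use $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$.

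The sampling part has second moment $i\sigma_{\rm S}^2$ and fourth moment at most $3i^2\sigma_{\rm S}^4$. The sum $\sum_{j\le i}\varsigma_{\pi_j}$ has second moment at least $\frac23\,i(|\mathcal P|-i)/(|\mathcal P|-1)\ge i/3$. By [20, Theorem 4], a continuous convex function of a sum sampled without replacement has expectation at most that under sampling with replacement. The fourth moment of this sum is therefore at most $3i^2$.

Thus $\mathbb E(H_i)_+=\frac12\mathbb E|H_i|\gtrsim\eta\sqrt{Sv}$. There are at least $S/8$ such indices, and each has $w_{i+1}\ge S/(2K)$. Hence $a\gtrsim\eta\sqrt{Sv}$.

*2) Drift in one round.* Let $m(x)=\mathbb E[\omega_{t+1}\mid\omega_t=x]$. We claim that

$$
m(x)\le x-\eta\alpha\lambda a\qquad\text{for }-a\le x\le0. \tag{31}
$$

Start a round at such an $x$. Put $p_i=\mathbb E(z_i)_+$ and $\Pi=\sum_{i=1}^{S-1}w_{i+1}p_i$. Since $p_0=0$ and the weights decrease, $\sum_{i=1}^{S-1}w_{i+1}\sum_{j<i}p_j\le S\Pi$.

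We have $z_i=x+H_i-\eta\sum_{j<i}\psi'(z_j)$ and $\psi'(z)\le2\lambda z_+$. Therefore

$$
(H_i)_+\le(z_i)_++a+2\eta\lambda\sum_{j<i}(z_j)_+.
$$

Taking weighted expectations gives $9\alpha a\le2\Pi+\alpha a$, so $\Pi\ge4\alpha a$.

Next, $\mathbb Ez_i=(1-\eta\mu)\mathbb Ez_{i-1}-\eta\lambda p_{i-1}$. By induction, $-a-\eta\lambda\sum_{j<i}p_j\le\mathbb Ez_i\le0$. Hence $\sum_{i\le K}w_i\mathbb Eq_i\ge-Aa-\Pi/2$. Since $\mathbb E\sum_iw_ie_i=0$, (3) gives

$$
\frac{x-m(x)}\eta=\mu\sum_iw_i\mathbb Eq_i+\lambda\Pi\ge-\alpha\lambda a+\frac{\lambda\Pi}2\ge\alpha\lambda a.
$$

This proves (31).

*3) Drift over many rounds.* Every step $z\mapsto z-\eta\psi'(z)-\eta e_i$ is concave and increasing. Compositions and averages preserve these two properties together, so $m$ is concave and increasing. Jensen's inequality gives $\mathbb E\omega_{t+1}\le m(\mathbb E\omega_t)$. Induction with (31) yields

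$$
\mathbb E\omega_t\le-a\min\{1,t\eta\alpha\lambda\}.
$$

For $t\ge T/2$ we have $t\eta\alpha\lambda\ge\frac T2\cdot\frac{S^2}{4K}\cdot\frac1{2K}\ge\frac1{16}$, so $\mathbb E\omega_t\le-a/16$.

In (b), this gives

$$
\mathbb E\psi(\hat\omega)\gtrsim\mu a^2\gtrsim\frac\alpha A\,\eta v\min\{1,h\}.
$$

This also covers the term $\eta hN/A$, because $\sigma_{\rm F}^2\le Sv$ implies $hN\le4\alpha v\min\{1,h\}$.

In (a) we have $\lambda=\ell/2$, and $|\psi'(z)|\ge\mu|z|$ gives

$$
\mathbb E\psi'(\omega_t)^2\gtrsim\mu^2a^2\gtrsim\frac{\alpha^2}{A^2}\,\eta^2\ell^2Sv.
$$

Each term in (a) and (b) is thus attained on one of at most four instances. The worst of these attains a constant fraction of the sum. ∎
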